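\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ybar}{\overline{y}}
\newcommand{\bbar}{\overline{b}}
\newcommand{\lmin}{\underline{\ell}}
\newcommand{\zmin}{\underline{z}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{On the Optimal Uniform Regret Bound in Gaussian Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ren and Zhang proved that an upper confidence bound rule with horizon $T$ has regret at most $(2\log T-3\log\log T+O(1))\sum_a\sigma^2/\Delta_a$, simultaneously for all Gaussian bandits with gaps $\Delta_a$ and variances at most $\sigma^2$. We improve the factor in this inequality and determine its best possible value up to $o(1)$. For any number of arms, the value is $2\log T-3\log\log T-2\log\log\log T+c_1+o(1)$. For rules that do not know the horizon, the optimal factor is $2\log T-\log\log T-2\log\log\log T+c_2$. Both constants are explicit functionals of the Gaussian random walk. The upper bounds come from a variant of Lai's index, and the lower bounds apply to every allocation rule.
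\end{abstract}
\maketitle

\section{Introduction}
The multi-armed bandit problem goes back to \citet{Thompson} and \citet{Robbins}. An agent repeatedly chooses one of $K$ arms with unknown means $\mu_1,\ldots,\mu_K$ and observes a reward from it. Each pull of arm $a$ loses $\Delta_a=\mu^*-\mu_a$ in expectation, where $\mu^*=\max_a\mu_a$. The expected total loss over $T$ rounds is the regret $R_T$. An arm that looks inferior should be dropped early, but every such decision risks dropping the best arm. This paper finds the exact balance between the two costs when a single guarantee has to hold for all Gaussian instances.

\subsection{The Lai--Robbins lower bound}
For Gaussian rewards with variance $\sigma^2$, \citet{LR} showed that a rule with subpolynomial regret on every instance must satisfy
\[
\liminf_{T\to\infty}\frac{R_T}{2\log T}\ge H,\qquad H=\sum_{a:\Delta_a>0}\frac{\sigma^2}{\Delta_a}.
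\]
\citet{Lai} attained this limit with an upper confidence bound (UCB) index whose level of exploration decreases with the sample size of the arm. These results make $R_T/H$ a natural normalized risk.

\subsection{Uniform regret bounds for UCB}
\citet[Theorem 1]{RZ} bounded $R_T/H$ by a function of the horizon alone. They count rounds and regret after one initial pull of each arm, as we shall do. For the index $\widehat\mu_a+\sigma b/\sqrt{n_a}$ with their optimized constant $b$, their Corollary 5 gives
\begin{equation}\label{RZ}
R_T\le\big(2\log T-3\log\log T+O(1)\big)H
\end{equation}
for all $K$, all means and all variances at most $\sigma^2$. They give no corresponding lower bound, and they leave open the extension to anytime rules, which do not know $T$.

\subsection{Recent developments}
Negative terms of order $\log\log T$ appear in the bounds of \citet{HT} and \citet{GHMS} for bounded rewards. \citet{Lattimore} constructed a Gaussian index that is both asymptotically optimal and minimax optimal in order. \citet{HKZ} characterized the regret of the constant-level index up to a factor $1+o(1)$ over a wide range of gaps. The lower bounds of \citet{GMS} have remainders of order $\log\log T$. We know of no bound on the supremum of $R_T/H$ that improves on \eqref{RZ}.

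The closest exact results concern open-ended sequential tests. \citet{Pollak} minimized, up to $O(1)$, the largest product of Kullback--Leibler information and expected sample size over a compact set of alternatives. \citet{FT} reached accuracy $o(1)$ by adjusting the test for the overshoot at each alternative.

\subsection{Our contributions}
We prove that the smallest factor that can stand in \eqref{RZ} is
\[
2\log T-3\log\log T-2\log\log\log T+c_1+o(1),
\]
with an explicit $c_1$ that does not depend on $K$. The gain over \eqref{RZ} tends to infinity, and no constant level of exploration achieves it. We also solve the anytime problem to the same accuracy. Not knowing the horizon increases the factor by $2\log\log T$ plus an explicit constant. Our inequalities hold once $T$ exceeds a threshold that is independent of the instance. We do not compute this threshold.

Several ideas are borrowed. Conditioning on the smallest index of the optimal arm and the counting bound \eqref{count} follow \citet{RZ}. Equalizing the risk by an overshoot correction follows \citet{FT}. We compute crossing probabilities by conditioning on the endpoint, as in \citet{W76}, and by mixing likelihood ratios, as in \citet{LS}. The new feature is that the admissible error probability is not given in advance. It is set by the regret that a rule saves on gaps of order $1/\log T$, and this saving produces the triple logarithm.

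\subsection{Organization}
Section \ref{sec:main} defines the index and states the results. Section \ref{sec:proofs} derives them from four lemmas on Gaussian random walks, which are proved in Section \ref{sec:lemmas}.

\section{Main results}\label{sec:main}
\subsection{Problem setting}
There are $K\ge2$ arms. The successive rewards $y_{a,1},y_{a,2},\ldots$ of arm $a$ are Gaussian with mean $\mu_a$ and an unknown variance in $[0,\sigma^2]$, where $\sigma>0$ is known. All rewards are independent. Each arm is pulled once, and rounds $t=1,2,\ldots$ follow. In each round a rule selects an arm using the past observations and, possibly, independent randomization. With $n_{a,t}$ the sample size of arm $a$ after round $t$,
\[
R_T=\sum_a\Delta_a\E[n_{a,T}-1].
\]
Our $T$ is the $T'$ of \citet{RZ}. We consider only instances with $H>0$, since otherwise $R_T=0$.

We write $Z$ for a standard normal variable, $\varphi$ and $\Phi$ for its density and distribution function, and $W$ for a standard Brownian motion. Also $x_\pm=\max(\pm x,0)$ and $\log_+x=(\log x)_+$. For $\theta>0$, put $x_n=\theta\sqrt n/2$ and
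\begin{align*}
\nu(\theta)&=\frac2{\theta^2}\exp\Big\{-2\sum_{n\ge1}\frac{\Phi(-x_n)}n\Big\},\\
u(\theta)&=\frac{\theta^2}2-1+4\sum_{n\ge1}\frac{x_n\{\varphi(x_n)-x_n\Phi(-x_n)\}}n,\\
h(\theta)&=\nu(\theta)e^{-u(\theta)/2},\qquad J(\lambda)=\int_0^\infty h(\theta)e^{-\lambda/\theta}\frac{d\theta}\theta .
\end{align*}
These functions are continuous on $(0,\infty)$. The function $\nu$ is the classical overshoot correction, so $0<\nu\le1$, and clearly $u(\theta)\ge\theta^2/2-1$. As $\lambda^2e^{-\lambda/\theta}\le\theta^2$, the numbers
\[
A=\sup_{\lambda>0}\lambda^2J(\lambda),\qquad B=\int_0^\infty\lambda J(\lambda)\,d\lambda=\int_0^\infty\theta h(\theta)\,d\theta
\]
are positive and finite. Define
\begin{align*}
f_1(T)&=2\log T-3\log\log T-2\log\log\log T,& c_1&=2\log\frac{A}{16\sqrt\pi},\\
f_2(T)&=2\log T-\log\log T-2\log\log\log T,& c_2&=2\log\frac{B}{16\sqrt\pi}.
\end{align*}
A rough quadrature gives $c_1\approx-8.7$ and $c_2\approx-6.9$. The proofs do not use these approximations.

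\subsection{Regret bound for a fixed horizon}
Fix $M\ge8$, and set $\eps=1/M$ and $\alpha=4-2\eps$. For a level $z$, let $\theta_n=\sqrt{z/n}$ and
\[
g_z(\theta)=\begin{cases}\log\theta,&\theta>M,\\ u(\theta),&\eps\le\theta\le M,\\ -2+\alpha\log\{M(\theta\vee z^{-2})\},&\theta<\eps.\end{cases}
\]
Draw independent uniform variables $\xi_1,\ldots,\xi_K$ on $[0,1]$ once, at the start. Let $\ybar_{a,n}$ and $\sigma^2\widehat v_{a,n}$ be the mean and the unbiased sample variance of the first $n$ rewards of arm $a$. Call the arm \emph{flagged} at $(n,z)$ if either of the following holds:
\[
\text{(F1)}\ \ \theta_n>M\text{ and }\xi_a\le1/\theta_n;\qquad
\text{(F2)}\ \ n\ge z^{3/4}\text{ and }\widehat v_{a,n}\le1-z^{-1/4}.
\]
Its index is
\begin{equation}\label{index}
U_{a,n}(z)=\ybar_{a,n}+\frac{\sigma b_{a,n}(z)}{\sqrt n},\qquad
b_{a,n}^2(z)=\begin{cases}z+\min\{g_z(\theta_n),-2\}&\text{if flagged},\\ z+g_z(\theta_n)&\text{otherwise.}\end{cases}
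\end{equation}
We use only levels $z\ge\zmin$, where $\zmin$ is a sufficiently large constant depending on $M$. In particular,
\begin{equation}\label{range}
z/2\le z-9\log z\le b_{a,n}^2(z)\le z+\log z .
\end{equation}
Given levels $z_t$, the rule selects in round $t$ an arm maximizing $U_{a,n_{a,t-1}}(z_t)$, with ties broken arbitrarily.

\begin{theorem}\label{th:fixed}
For every $c>c_1$ there are $M$, $c'$ and $T_0$, depending only on $c$, with the following property. For all $T\ge T_0$, all $K\ge2$ and all Gaussian instances with variances at most $\sigma^2$, the rule \eqref{index} with $z_t\equiv f_1(T)+c'$ satisfies
\[
R_T\le\sum_{a:\Delta_a>0}\frac{\sigma^2\,(2\log T-3\log\log T-2\log\log\log T+c)}{\Delta_a}.
\]
\end{theorem}

\begin{remark}
The design can be explained informally. An arm with gap $\sigma\theta$ is dropped when $\theta_n\approx\theta$, and the correction $u$ equalizes the normalized regret over gaps of constant order. Underestimating the best arm is costly mainly for gaps of order $\sigma/\log T$. There the last branch of $g_z$ saves almost $4\log\log T$, which pays for an error probability larger by a factor of order $\log\log T$. Flag {\rm(F1)} handles the integer sample sizes at very large gaps, and {\rm(F2)} handles variances below $\sigma^2$.
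\end{remark}

A change of index is necessary for this improvement.

\begin{proposition}\label{prop:const}
Let $K=2$. There is an absolute constant $C$ such that, for all large $T$ and every $b\ge0$, the index $\ybar_{a,n}+\sigma b/\sqrt n$ has $R_T\ge(2\log T-3\log\log T-C)H$ on some instance with variances at most $\sigma^2$.
\end{proposition}

\subsection{Regret bound for an unknown horizon}
The same index works with a level that increases over time.

\begin{theorem}\label{th:any}
For every $c>c_2$ there are $M$, $c'$, $t_0$ and $T_0$, depending only on $c$, with the following property. For all $T\ge T_0$, all $K\ge2$ and all Gaussian instances with variances at most $\sigma^2$, the anytime rule \eqref{index} with $z_t=f_2(t+t_0)+c'$ satisfies
\[
R_T\le\sum_{a:\Delta_a>0}\frac{\sigma^2\,(2\log T-\log\log T-2\log\log\log T+c)}{\Delta_a}.
\]
\end{theorem}

\subsection{Lower bounds}
Neither constant can be reduced, even if the variances are known.

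\begin{theorem}\label{th:lower}
Consider only instances in which every variance equals $\sigma^2$.
\begin{enumerate}
\item[(i)] If $c<c_1$ and $T\ge T_0(c)$, then for every $K\ge2$ and every rule there is an instance with $R_T>(f_1(T)+c)H$.
\item[(ii)] If $c<c_2$, then for every $K\ge2$ and every anytime rule there are infinitely many $T$ for which some instance has $R_T>(f_2(T)+c)H$.
\end{enumerate}
\end{theorem}

The three theorems immediately give the following.

\begin{corollary}
Take suprema over $K$-armed Gaussian instances, either with variances at most $\sigma^2$ or with variances equal to $\sigma^2$. Then, uniformly in $K\ge2$,
\[
\inf_{\rm rules}\ \sup\frac{R_T}H=f_1(T)+c_1+o(1).
\]
Moreover, for every $K\ge2$,
\[
\inf_{\rm anytime\ rules}\ \limsup_{T\to\infty}\Big\{\sup\frac{R_T}H-f_2(T)\Big\}=c_2 .
\]
\end{corollary}

\begin{remark}
This optimality concerns factors that do not depend on the instance. A bound whose numerator involves $\log(T\Delta_a^2/\sigma^2)$, such as Theorem 6 of \citet{RZ}, is smaller when the gaps are small enough.
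\end{remark}

\section{Proofs of regret bounds}\label{sec:proofs}
By scaling, let $\sigma=1$. Put $L=\log T$. For a given $c$, let $\kappa=e^{-c/2}/(4\sqrt\pi)$. Then $c-c_1$ has the sign of $4-\kappa A$, and $c-c_2$ has the sign of $4-\kappa B$. Direct substitution gives
\begin{align}
T\sqrt z\,\varphi(\sqrt z)&\sim\kappa z^2\log z&&\text{for }z=f_1(T)+c,\ T\to\infty,\label{as1}\\
\sqrt{z_t}\,\varphi(\sqrt{z_t})&\sim\kappa\int_{z_{t-1}}^{z_t}x\log x\,dx&&\text{for }z_t=f_2(t)+c,\ t\to\infty.\label{as2}
\end{align}
A quantity is called \emph{negligible} if it is $O(z^{-k})$ for every $k$. The reflection principle on dyadic blocks yields
\begin{equation}\label{peel}
\P\Big\{\max_{1\le n\le t}W(n)/\sqrt n\ge x\Big\}\le(1+\log_2t)e^{-x^2/4},\qquad x>0.
\end{equation}
For $x>0$, $b\ge0$ and $0\le v\le1$, we also have
\begin{equation}\label{count}
x^2\sum_{n\ge1}\P\{x\sqrt n\le b+\sqrt vZ\}=x^2\,\E\big\lfloor(b+\sqrt vZ)_+^2/x^2\big\rfloor\le b^2+1 .
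\end{equation}

For the upper bounds, fix an optimal arm $a^*$ and an arm $a$ with gap $\gamma>0$. Since $c$ ranges over an open half-line, it suffices to take $c'=c$ and prove
\begin{equation}\label{goal}
\gamma^2\E[n_{a,T}-1]\le z+o(1),\qquad z=z_T .
\end{equation}
All error terms in the upper bounds are uniform in $K$, the means and the variances. Define
\begin{align*}
\tau&=\inf\Big\{n\ge1:\sup_{\zmin\le z'\le z}U_{a,n}(z')<\mu^*\Big\},\qquad Y_t=\min_{n\le t}U_{a^*,n}(z_t)-\mu^*,\\
V(x,z')&=\#\Big\{n\ge1:\ybar_{a,n}+\sqrt{(z'+\log z')/n}\ge\mu_a+x\Big\}.
\end{align*}
The process $(Y_t)$ is independent of the rewards of arm $a$ and of $\xi_a$. The arm selected in round $t$ has index at least $\mu^*+Y_t$. By \eqref{range}, $V(x,z')$ bounds the number of rounds with level at most $z'$ in which $a$ is selected with index at least $\mu_a+x$. By \eqref{count} and Minkowski's inequality,
\begin{equation}\label{V}
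\begin{split}
x^2\E V(x,z')&\le z'+\log z'+1,\\
x^2\|V(x,z')\|_2&\le\int_0^\infty\P\{\sqrt y\le\sqrt{2z'}+|Z|\}^{1/2}dy=O(z').
\end{split}
\end{equation}
Lemmas \ref{lm:time} and \ref{lm:cross} give, for $\delta>0$,
\begin{gather}
\gamma^2\E[\tau-1]\le z-d_z(\gamma)+o(1),\qquad d_z(\gamma)=\alpha\log_+\frac1{2M(\gamma\vee z^{-2})},\label{time}\\
\P\{Y_t<-\delta\}\le\sqrt{z_t}\,\varphi(\sqrt{z_t})\,J_M\big((1-\eps)\delta z_t\big).\label{cross}
\end{gather}
Here $J_M$ is a decreasing function with
\begin{equation}\label{JM}
\begin{gathered}
\lim_{M\to\infty}\sup_\lambda\lambda^2J_M(\lambda)=A,\qquad\lim_{M\to\infty}\int_0^\infty\lambda J_M(\lambda)\,d\lambda=B,\\
\sup_\lambda\lambda^{9/4}J_M(\lambda)+\int_0^\infty\lambda^{5/4}J_M(\lambda)\,d\lambda<\infty .
\end{gathered}
\end{equation}
Finally, write $\gamma'=(1-\eps)^2\gamma$ and $\kappa'=(1+\eps)(1-\eps)^{-4}\kappa$.

\subsection{Proof of Theorem \ref{th:fixed}}
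Since $\kappa A<4$, we can fix $M$ with $\alpha':=\kappa'\sup_\lambda\lambda^2J_M(\lambda)<\alpha$. The level is constant, so $Y_t\ge Y_T$ for $t\le T$. If $Y_T\ge0$, arm $a$ is never selected once it has $\tau$ observations. Hence
\[
n_{a,T}-1\le\tau-1+V(\eps\gamma,z)\ind\{Y_T<0\}+T\ind\{Y_T<-(1-\eps)\gamma\}.
\]
By \eqref{range} and \eqref{peel}, $\P\{Y_T<0\}$ is negligible. Independence, \eqref{as1} and \eqref{V}--\eqref{cross} give
\[
\gamma^2\E[n_{a,T}-1]\le z-d_z(\gamma)+\kappa'\lambda^2J_M(\lambda)\log z+o(1),\qquad\lambda=\gamma'z .
\]
Choose $\eta>0$ with $\alpha(1-\eta)>\alpha'$. If $\gamma\le z^{\eta-1}$, then $d_z(\gamma)\ge\alpha'\log z$ for large $z$, which covers the third term. If $\gamma>z^{\eta-1}$, the third term is $O(z^{-\eta/4}\log z)$ by \eqref{JM}. This proves \eqref{goal}.\qed

\subsection{Proof of Proposition \ref{prop:const}}
Let arm 1 be $N(0,1)$ and let arm 2 be the constant $-\gamma$, where $\gamma=L^{-1/2}$. Outside an event of probability $o(1/L)$, we have $\ybar_{1,n}\le T^{-1/4}$ for all $n\ge T/2$. Then either $n_{2,T}\ge T/2$, or arm 1 is selected with at least $T/2$ observations. The latter forces $b/\sqrt{n_{2,T}}\le\gamma+T^{-1/4}+b\sqrt{2/T}$. In both cases $\gamma^2(n_{2,T}-1)\ge\min(b^2,3L)-O(1)$.

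If $y_{1,1}<-b-\gamma$, arm 1 is never selected again. Therefore
\[
R_T/H\ge\min(b^2,3L)-O(1)+(T/L-3L)\Phi(-b-\gamma).
\]
It remains to consider $b^2=2L-3\log L-x$ with $x\ge0$. The last term is then at least $e^{x/2}/C$, and $e^{x/2}/C-x$ is bounded below.\qed

\subsection{Proof of Theorem \ref{th:any}}
Fix $M$ with $\alpha':=\kappa'\int\lambda J_M(\lambda)d\lambda<\alpha$. Take $t_0$ so large that $z_t$ is increasing, $z_0\ge\zmin$, $z_t\ge\log t$, and the ratio of the two sides of \eqref{as2} is at most $1+\eps$ for the shifted levels and all $t\ge1$.

Let $D_r$ count the rounds $t\in(r,T]$ with $Y_t<-(1-\eps)\gamma$, and let $D=D_0$. By \eqref{cross} and the monotonicity of $J_M$,
\begin{equation}\label{Dr}
\gamma^2\E D_r\le\kappa'\int_{\gamma'z_r}^{\gamma'z}\lambda J_M(\lambda)\log(\lambda/\gamma')\,d\lambda .
\end{equation}
In particular, by \eqref{JM},
\begin{equation}\label{D}
\gamma^2\E D\le\alpha'\min\{\log z,\ \log_+(1/\gamma)+O(1)\}.
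\end{equation}

Put $t_1=\lceil\exp(z^{1/4})\rceil$, so that $z_{t_1}=O(z^{1/4})$. Let $V_0=V(\gamma,z)$, $V_1=V(\eps\gamma,z_{t_1})$, $V_2=V(\eps\gamma,z)$ and $n_*=z/(32\gamma^2)$. Consider the events
\begin{gather*}
E_1=\{Y_t<0\text{ for some }t>t_1\},\qquad E_2=E_1\cup\{D>n_*\},\\
E_3=\{V_1>n_*\}\cup\{\tau\le T\wedge2n_*\}.
\end{gather*}
Sorting the rounds by the value of $Y_t$ gives $n_{a,T}-1\le V_0+V_1+D+V_2\ind_{E_1}$. Suppose that $n_{a,T}>\tau$ and $E_1$ fails. The round in which $a$ is selected with $\tau$ observations has $Y_t<0$, so $t\le t_1$. Up to round $t_1$ the arm is selected at most $V_1+D$ times, whence $\tau\le T\wedge(V_1+D)$. Thus $n_{a,T}\le\tau$ outside $E_2\cup E_3$, and
\begin{equation}\label{split}
n_{a,T}-1\le(\tau-1)\ind_{E_2^c}+(V_0+V_1+D)(\ind_{E_2}+\ind_{E_3})+V_2\ind_{E_1}.
\end{equation}

Applying \eqref{peel} to the rounds $2^j<t\le2^{j+1}$ gives $\P(E_1)\le\sum_{j:2^{j+1}>t_1}(j+2)2^{-j/8}$, which is negligible. By \eqref{D} and Markov's inequality, $\P(E_2)=O(z^{-1}\log z)$.

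The probability of $E_3$ is also negligible. For $n\le2n_*$ we have $\gamma\sqrt n\le\sqrt z/4$, so $\P\{\tau\le T\wedge2n_*\}$ is bounded by \eqref{peel} with $x=\sqrt z/4$. If $V_1>n_*$, then more than $n_*/2$ of the integers counted by $V_1$ exceed $n_*/2$. The expected number of such integers is at most
\[
(\eps\gamma)^{-2}\,\E\big[(\sqrt{2z_{t_1}}+|Z|)^2;\ \sqrt{2z_{t_1}}+|Z|\ge\eps\sqrt z/8\big],
\]
and Markov's inequality finishes the estimate.

Now take expectations in \eqref{split}. The triple $(D,E_1,E_2)$ is independent of $(\tau,V_0,V_1,V_2,E_3)$. For $(V_0+V_1)\ind_{E_3}$ use \eqref{V} and the Cauchy--Schwarz inequality. Since $0\le d_z\le8\log z$,
\begin{align*}
\gamma^2\E[n_{a,T}-1]&\le\P(E_2^c)(z-d_z(\gamma))+\P(E_2)(z+O(z^{1/4}))+\gamma^2\E[D;E_2]+o(1)\\
&=z-d_z(\gamma)+\gamma^2\E[D;E_2]+o(1).
\end{align*}
As $\alpha'<\alpha$, \eqref{D} provides $\gamma_0>0$ such that $\gamma^2\E D\le d_z(\gamma)$ for $\gamma\le\gamma_0$ and large $z$. For $\gamma>\gamma_0$, take $r=\lceil z^{1/4}\rceil$ if $\gamma\le z^{1/4}$, and $r=0$ otherwise. Then $\gamma'z_r\to\infty$ uniformly, so \eqref{Dr} and \eqref{JM} give
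\[
\gamma^2\E[D;E_2]\le\gamma^2r\,\P(E_2)+\gamma^2\E D_r=o(1).
\]
This proves \eqref{goal}.\qed

\subsection{Proof of Theorem \ref{th:lower}}
For (i), let $z_T=f_1(T)+c$ and suppose that, along a sequence $T\to\infty$, some rules satisfy $R_T\le z_TH$ on all instances. Here $K$ may vary with $T$. For (ii), let $z_t=f_2(t)+c$ and suppose that one rule satisfies $R_t\le z_tH$ on all instances for all $t\ge t_0$. We show that $\kappa A\le4$ and $\kappa B\le4$, respectively.

We first reduce to two arms. Given $T$, simulate arms $3,\ldots,K$ with mean $-w<-T$. Whenever the rule selects one of them, pull arm 1 and discard its reward. For $|\mu_1|,|\mu_2|\le T$ this does not increase the regret, and the contribution of the simulated arms to $H$ tends to zero uniformly as $w\to\infty$. After increasing $c$ by an arbitrarily small amount, we thus have a two-armed rule with
\begin{equation}\label{hyp}
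\delta^2\E_\mu[n_t^--1]\le z_t\qquad\text{whenever }|\mu_1|,|\mu_2|\le T,\ \ \delta=|\mu_1-\mu_2|>0 .
\end{equation}
This holds for $t=T$ in (i) and for $t_0\le t\le T$ in (ii). Here $n_t^-$ and $n_t^+$ denote the sample sizes of the inferior and the superior arm.

The event $\{n_{a,t}\le n\}$ is determined by the first $n$ rewards of arm $a$, the rewards of the other arm and the randomization. Thus, when only $\mu_a$ varies, $n_{a,t}$ is a stopping time to which Lemmas \ref{lm:crude} and \ref{lm:sharp} apply.

Let $m=\lceil L^6\rceil$ and $q_t(\mu)=\P_\mu\{n_t^+\le m\}$, which is nonincreasing in $t$. For $t\le s$, the inequality $n_t^+\le m$ implies $n_s^->t-m$. Also $\E n_s^-=\E(n_s^-\wedge m)+\sum_{k\ge m}\P\{n_s^->k\}$. So, for $\delta\le1$, \eqref{hyp} at time $s$ gives
\begin{equation}\label{budget}
\delta^2\sum_{t=2m}^sq_t(\mu)\le z_s+1-\delta^2\E_\mu(n_s^-\wedge m).
\end{equation}
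We use this at gaps of order $L^{-3}$, $L^{-2}$ and $L^{-1}$ in turn.

\emph{Step 1.} At the instance $(L^{-2},L^{-2}+L^{-3})$, \eqref{budget} gives $q_T=O(L^7/T)$. Apply Lemma \ref{lm:crude}(i) to $n_{2,T}$, with increments $L^{-2}+L^{-3}-y_{2,i}$ and $\theta=L^{-2}+L^{-3}$. At $\mu^\circ=(L^{-2},0)$ this yields $L^{-4}\E_{\mu^\circ}(n_{2,T}\wedge m)\ge2L-O(\log L)$. By \eqref{budget},
\begin{equation}\label{step1}
\sum_{t=2m}^Tq_t(\mu^\circ)=O(L^4\log L).
\end{equation}

\emph{Step 2.} In (i) take $s=T$, so that $q_s(\mu^\circ)\le Cs^{-1}L^4\log L$. In (ii), \eqref{step1} and $\sum_{\sqrt T\le t\le T}t^{-1}\sim L/2$ provide $s\in[\sqrt T,T]$ with $q_s(\mu^\circ)\le Cs^{-1}L^3\log L$. Write the bound in either case as $e^{-\zeta}$. In both cases,
\[
2\zeta+\log\zeta=z_s-(4+o(1))\log L .
\]
Fix $\Lambda>0$. Apply Lemma \ref{lm:crude}(ii) to $n_{1,s}$, with $\mu_2=0$, increments $L^{-2}-y_{1,i}$ and $\theta=\Lambda/(2L)$. The resulting $\theta'$ corresponds to the instance $\mu=(-\delta,0)$, where $\delta=\theta'-L^{-2}\sim\Lambda/(2L)$. Since $\delta/\theta'=1-O(1/L)$, we get $\delta^2\E_\mu(n_{1,s}\wedge m)\ge z_s-(4+o(1))\log L$. By \eqref{budget},
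\begin{equation}\label{step2}
\delta^2\sum_{t=2m}^sq_t(\mu)\le(4+o(1))\log L .
\end{equation}

\emph{Step 3.} Keep $\mu_1=-\delta$, and apply Lemma \ref{lm:sharp} to $n_{2,t}$ with increments $-\delta-y_{2,i}$. Its hypothesis follows from \eqref{hyp}, and drift $-\delta$ corresponds to the instance $\mu$. As $m\ge z_t^2$,
\[
q_t(\mu)\ge(1-o(1))\sqrt{z_t}\,\varphi(\sqrt{z_t})\,J(\delta z_t).
\]
The lemma applies along arbitrary sequences. The bound is therefore uniform over the times $t$ covered by \eqref{hyp} for which $\delta z_t$ lies in a fixed compact subset of $(0,\infty)$.

In (i), $\delta z_T\to\Lambda$. By $q_t\ge q_T$, \eqref{as1} and \eqref{step2}, we obtain $\kappa\Lambda^2J(\Lambda)\le4$. Taking the supremum over $\Lambda$ gives $\kappa A\le4$.

In (ii), let $\Lambda>2$ and sum over the $t$ with $1/\Lambda\le\delta z_t\le\Lambda/3$. For large $T$ these lie in $[2m\vee t_0,\sqrt T]$, and they satisfy $\log z_t\sim\log L$. By \eqref{as2} and \eqref{step2}, $\kappa\int_{1/\Lambda}^{\Lambda/3}\lambda J(\lambda)d\lambda\le4$. Letting $\Lambda\to\infty$ gives $\kappa B\le4$.\qed

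\section{Technical lemmas}\label{sec:lemmas}
We first state the classical results that we use. Under $\P_\theta$, let $S_n$ be a random walk with $N(\theta,1)$ increments. For $\theta>0$, let $\ell_n=\theta S_n-n\theta^2/2$ be its log-likelihood ratio against $\P_0$, and let $\lmin=\min_{n\ge1}\ell_n$.

The overshoot of $\ell_n$ over a level tending to infinity has limiting density $2\theta^{-2}\P_\theta\{\lmin>r\}$ on $r>0$. Its mean is bounded over nonnegative levels and converges to the mean $\rho(\theta)$ of this density. Moreover,
\begin{equation}\label{nu}
\nu(\theta)=\frac2{\theta^2}\int_0^\infty e^{-r}\P_\theta\{\lmin>r\}dr,\qquad
1+\frac{\theta^2}4-\rho(\theta)=\E_\theta\lmin_-=\sum_{n\ge1}\frac{\E_\theta(\ell_n)_-}n ;
\end{equation}
see \citet[Chapter 2]{W82} and \citet[Chapter VIII]{Siegmund}. Evaluating the last sum gives
\begin{equation}\label{u}
u(\theta)=\theta^2/2-1+2\E_\theta\lmin_-=1+\theta^2-2\rho(\theta).
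\end{equation}
For large $k$, the quantity $\theta^2\E_\theta N/2+k\P_0\{N<\infty\}$ is minimized over stopping times by the first passage of $\ell_n$ over $\log(k\nu(\theta))$. This is due to \citet{Lorden}; see also \citet[Section 2.1]{FT}. Combined with Wald's identities and the overshoot limit, it gives
\begin{equation}\label{sprt}
\inf_{N:\,\E_\theta N<\infty}\E_\theta[\ell_N+ke^{-\ell_N}]=\log(k\nu(\theta))+\rho(\theta)+1+o(1),\qquad k\to\infty .
\end{equation}

In the first two lemmas the increments of $S_n$ have variance $v\in[0,1]$. The boundary $b_n(z)$ is defined by \eqref{index} from their sample variance $\widehat v_n$ and an independent uniform variable $\xi$. We obtain \eqref{time} by taking increments $\mu^*-y_{a,i}$, and \eqref{cross} by taking increments $\mu^*-\delta-y_{a^*,i}$.

\begin{lemma}\label{lm:time}
Let the increments be $N(\gamma,v)$. Put $\bbar_n=\sup_{\zmin\le z'\le z}b_n(z')$ and $\tau=\inf\{n\ge1:S_n>\bbar_n\sqrt n\}$. For fixed $M$, \eqref{time} holds as $z\to\infty$, uniformly in $\gamma>0$ and $v\in[0,1]$.
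\end{lemma}

\begin{proof}
Let $I=\{n\ge1:|\gamma\sqrt n-\sqrt z|\le z^{1/4}\}$, and let $F(b)=\gamma^2\sum_n\P\{S_n\le b\sqrt n\}$ be the quantity in \eqref{count}. For every constant $b$ with $|b-\sqrt z|\le1$,
\begin{equation}\label{window}
\gamma^2\E[\tau-1]\le F(b)-\gamma^2\sum_{n\in I}\big(\P\{S_n\le b\sqrt n\}-\P\{\tau>n\}\big)+o(1).
\end{equation}
To see this, write $\E[\tau-1]=\sum_{n\ge1}\P\{\tau>n\}$. There are at most $z/\gamma^2$ integers with $\gamma\sqrt n<\sqrt z-z^{1/4}$, and each has $\P\{S_n>b\sqrt n\}\le\Phi(1-z^{1/4})$. By \eqref{range}, those with $\gamma\sqrt n>\sqrt z+z^{1/4}$ contribute at most $\E[(\sqrt z+1+|Z|)^2;|Z|\ge z^{1/4}-1]=o(1)$ to the left side.

By \eqref{range}, only levels $z'\ge z-10\log z$ matter in $\bbar_n$. For these levels, $\sqrt{z'/n}=(1+o(1))\gamma$ uniformly in $n\in I$. It suffices to prove the bound along sequences $(z,\gamma,v)$ of the following four kinds. In the last three we may assume $\gamma\ge\eps/2$, so that $d_z(\gamma)=0$.

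\emph{Case 1: $\gamma<\eps/2$.} For $n\in I$ the last branch of $g_{z'}$ applies. Also $\sqrt{z'/n}\vee z'^{-2}\le2(\gamma\vee z^{-2})$, so $\bbar_n^2\le b^2:=z-2-d_z(\gamma)$. The sum in \eqref{window} is then nonnegative, and $F(b)\le b^2+1$.

\emph{Case 2: $\gamma$ has a finite limit and $v$ has a limit below $1$.} Outside an event of exponentially small probability in $z$, (F2) holds for all $n\in I$ and all relevant levels. Then $\bbar_n^2\le z-2$. Use \eqref{window} with $b^2=z-2$.

\emph{Case 3: $\gamma\to\theta\in(0,\infty)$ and $v\to1$.} Since $g_{z'}\le u$, there is a nonrandom $b$ with $b^2=z+u(\theta)+o(1)$ and $\bbar_n\le b$ on $I$. The variable $\{(b+\sqrt vZ)_+^2-b^2\}/(2b)$ converges to $Z$ in total variation. As $b\to\infty$, the fractional part of $(b+\sqrt vZ)_+^2/\gamma^2$ is asymptotically uniform. Hence
\[
F(b)=b^2+1-\theta^2/2+o(1).
\]
Fix an integer $j$ and $w>0$, and consider the $n$ with $|\gamma\sqrt n-b|\le w$. Their summands in \eqref{window} are at least
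\[
\P\{S_n\le b\sqrt n,\ S_{n-k}>b\sqrt{n-k}\text{ for some }1\le k\le j\},
\]
and all other summands are nonnegative. Given $S_n=b\sqrt n-r$ with $r>0$ fixed, the last $j$ increments converge in law to independent $N(\theta,1)$ variables. Also $b(\sqrt n-\sqrt{n-k})\to k\theta/2$. The conditional probability of the displayed event therefore tends to $\P_\theta\{\min_{k\le j}\ell_k<-\theta r\}$, uniformly in these $n$.

The points $\gamma\sqrt n-b$ have spacing asymptotic to $\theta/(2\sqrt n)$. So the densities of $S_n$ at $b\sqrt n-r$ sum to $2(2\Phi(w)-1)/\theta+o(1)$. Integrate over $r$ using Fatou's lemma, and then let $j,w\to\infty$. This shows that the subtracted term in \eqref{window} is at least $2\E_\theta\lmin_--o(1)$. By \eqref{u}, $\gamma^2\E[\tau-1]\le b^2-u(\theta)+o(1)=z+o(1)$.

\emph{Case 4: $\gamma\to\infty$.} If $I$ is empty, take $b^2=z-2$. Otherwise $\gamma\le2\sqrt z$. Put $p=1/(2\gamma)$, $\beta_0^2=z-2$ and $\beta_1^2=z+\log(2\gamma)$. On $I$ we have $\bbar_n\le\beta_1$, and (F1) gives $\bbar_n\le\beta_0$ when $\xi\le p$. Averaging \eqref{window} over the two values yields
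\[
\gamma^2\E[\tau-1]\le pF(\beta_0)+(1-p)F(\beta_1)+o(1).
\]
Let $X_i=(\beta_i+\sqrt vZ)_+^2$. According as the two integer parts below agree or differ,
\[
\gamma^2\big\{p\lfloor X_0/\gamma^2\rfloor+(1-p)\lfloor X_1/\gamma^2\rfloor\big\}\le\max(X_0,X_1-p\gamma^2).
\]
On $\{|Z|\le\beta_0\}$ we eventually have $X_1-X_0\le3(2+\log2\gamma)\le p\gamma^2$. The complement contributes $o(1)$. Thus $\gamma^2\E[\tau-1]\le\E X_0+o(1)\le z-1+o(1)$.
\end{proof}

The next lemma bounds the probability that the index underestimates a mean.

\begin{lemma}\label{lm:cross}
There is an absolute constant $C_0$ with the following property. Define
\begin{gather*}
h_M(\theta)=(1+\eps)h(\theta)+C_0(M\theta)^{-\alpha/2}\ind\{\theta\le2\eps\}+C_0\theta^{-5/2}\ind\{\theta\ge M/2\},\\
J_M(\lambda)=\int_0^\infty h_M(\theta)e^{-\lambda/\theta}\frac{d\theta}{\theta}.
\end{gather*}
Then \eqref{JM} holds. If the increments are $N(-\delta,v)$, where $\delta>0$ and $v\in[0,1]$, then for $z\ge\zmin$,
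\[
\P\{S_n>b_n(z)\sqrt n\text{ for some }n\ge1\}\le\sqrt z\,\varphi(\sqrt z)\,J_M\big((1-\eps)\delta z\big).
\]
\end{lemma}

\begin{proof}
We have $h_M\ge h$, $\int\theta(h_M-h)d\theta=O(M^{-1/2})$ and $\int\theta^{5/4}h_Md\theta<\infty$. These facts imply \eqref{JM}, by Fubini's theorem and the boundedness of $x^2e^{-x}$ and $x^{9/4}e^{-x}$.

Put $\lambda=(1-\eps)\delta z$. For real $x>0$, let
\[
\theta_x=\sqrt{z/x},\qquad\beta_x^2=z+g_z(\theta_x),\qquad w_x=z^{-1/2}\varphi(\sqrt z)e^{-\lambda/\theta_x}.
\]
For large $\zmin$, both $\beta_x$ and $b_n(z)$ exceed $(1-\eps/2)\sqrt z$. Below, $C$ denotes absolute constants, and the $o(1)$ terms do not depend on $\delta$ or $v$.

Flags change the boundary only when $\theta_n\ge\eps$, and then $b_n^2(z)=z-2$. By the bound $\Phi(-x)\le\varphi(x)/x$, a crossing at $n$ together with (F1) has probability at most $Cw_n/\theta_n$.

For (F2), put $\eta=z^{-1/4}$. If $v\le1-\eta/2$, the Gaussian tail bound gains a factor $e^{-(z-2)\eta/4}$. Otherwise (F2) implies $\widehat v_n/v\le1-\eta/2$. This event is independent of $S_n$ and has probability at most $e^{-(n-1)\eta^2/16}$, by the chi-square lower tail bound. In either case a crossing at $n$ together with (F2) has probability at most $w_n\exp(-z^{1/4}/C)$. This is absorbed by the first two bounds below.

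It remains to treat the unflagged boundary. We may take $v=1$, because $\sqrt vW(n)-\delta n>\beta_n\sqrt n$ implies $W(n)-\delta n>\beta_n\sqrt n$. Let $N$ be the first crossing time.

\emph{The range $\theta_n>M/2$.} Here $g_z(\theta_n)\ge\log\theta_n$. So $n$ contributes at most $C\theta_n^{-1/2}w_n$, including the flagged crossings. As $\theta_n^2/(4z)\le\log(\theta_{n-1/2}/\theta_n)\le\log\sqrt2$, this is at most
\[
C\sqrt z\,\varphi(\sqrt z)\int_{\theta_n}^{\theta_{n-1/2}}\theta^{-5/2}e^{-\lambda/\theta}\frac{d\theta}\theta .
\]

\emph{The range $\eps\le\theta_n\le M/2$.} Changing the drift to zero and conditioning on $S_n$ gives
\[
\P_{-\delta}\{N=n\}\le e^{-\lambda/\theta_n}\frac{\varphi(\beta_n)}{\sqrt n}\int_0^\infty e^{-r\beta_n/\sqrt n}\,\P_0\{N\ge n\mid S_n=\beta_n\sqrt n+r\}\,dr .
\]
Consider any sequence with $z\to\infty$ and $\theta_n\to\theta$. By the continuity of $u$, $\beta_n\sqrt n-\beta_{n-k}\sqrt{n-k}\to k\theta/2$ for fixed $k$. Conditionally, any fixed number of final increments converge to independent $N(\theta,1)$ variables. Keep only the last $j$ constraints and let $j\to\infty$ afterwards. The conditional probability then has upper limit at most $\P_\theta\{\lmin\ge\theta r\}$. By \eqref{nu} and the reverse Fatou lemma, the integral is at most $\theta\nu(\theta)/2+o(1)$.

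Thus $n$ contributes at most $(1+o(1))\theta_n^2h(\theta_n)w_n/2$, uniformly in this range. Since $\log(\theta_{n-1}/\theta_n)\ge\theta_n^2/(2z)$, for large $z$ this is at most
\[
(1+\eps)\sqrt z\,\varphi(\sqrt z)\int_{\theta_n}^{\theta_{n-1}}h(\theta)e^{-\lambda/\theta}\frac{d\theta}\theta .
\]

\emph{The range $\theta_n<\eps$.} Let $x_j=M^2z(1+1/z)^j$. For $j\ge0$ and $x_j<n\le x_{j+1}$ we have $\beta_{x_{j+1}}\le\beta_n\le\sqrt z$. By the reflection principle, a crossing in this block has probability at most
\[
2\Phi\bigg(-\frac{\beta_{x_{j+1}}+\delta\sqrt{x_j}}{\sqrt{1+1/z}}\bigg)\le C(M\theta_{x_j})^{-\alpha/2}w_{x_j}
\le C\sqrt z\,\varphi(\sqrt z)\int_{\theta_{x_j}}^{\theta_{x_{j-1}}}\frac{e^{-\lambda/\theta}}{(M\theta)^{\alpha/2}}\frac{d\theta}\theta .
\]
Summing over the three ranges completes the proof.
\end{proof}

The last two lemmas concern arbitrary bounded stopping times $N\ge1$ of the unit-variance walk. These may also depend on an independent random element whose law does not involve $\theta$. Part (i) below is the change of measure argument of \citet{LR}. Part (ii) is a local form of the lower bound of \citet{Pollak}.

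\begin{lemma}\label{lm:crude}
Let $0<\theta\le1$, let $m\ge8\zeta/\theta^2$ be an integer, and suppose that $\P_0\{N\le m\}\le e^{-\zeta}$. The following hold as $\zeta\to\infty$, with error terms depending only on $\zeta$.
\begin{enumerate}
\item[(i)] $\theta^2\E_\theta(N\wedge m)\ge2\zeta-O(1)$.
\item[(ii)] $\theta'^2\E_{\theta'}(N\wedge m)\ge2\zeta+(1-o(1))\log\zeta$ for some $\theta'=(1+o(1))\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an event $\Omega$ determined at time $N\wedge m$, Wald's identity and the data processing inequality give
\begin{equation}\label{dp}
\theta'^2\E_{\theta'}(N\wedge m)/2\ge\P_{\theta'}(\Omega)\log\{1/\P_0(\Omega)\}-\log2 .
\end{equation}
Take $\Omega=\{N\le m\}\cup\{N>m,\ S_m\ge m\theta/2\}$. Then $\P_0(\Omega)\le2e^{-\zeta}$, and $\P_{\theta'}(\Omega^c)\le e^{-\zeta}$ for all $\theta'\ge\theta$. This proves (i).

For (ii), let $n_0=\lfloor\zeta/\theta^2\rfloor$, $k=\lfloor\sqrt\zeta/\log^2\zeta\rfloor$ and $r=\theta\log\zeta/\sqrt\zeta$. The events
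\[
\Omega_j=\Omega\cap\{N>n_0,\ |S_{n_0}/n_0-\theta-jr|<r/2\},\qquad0\le j<k,
\]
are disjoint and determined at time $N\wedge m$. One of them has $\P_0(\Omega_j)\le2e^{-\zeta}/k$. For this $j$, put $\theta'=\theta+jr=(1+o(1))\theta$. Then
\[
\P_{\theta'}\{N\le n_0\}\le e^{-\zeta/4}+\P_{\theta'}\{\theta'S_{n_0}-n_0\theta'^2/2>3\zeta/4\}=o(1/\zeta).
\]
Since $r\sqrt{n_0}\sim\log\zeta$, it follows that $\P_{\theta'}(\Omega_j)=1-o(1/\zeta)$. Apply \eqref{dp} to $\Omega_j$.
\end{proof}

Our final lemma shows that no stopping rule improves on the leading term of Lemma \ref{lm:cross}.

\begin{lemma}\label{lm:sharp}
Let $z\to\infty$ and $\delta z\to\lambda\in(0,\infty)$. Suppose that $N=N_z$ satisfies $\theta^2\E_\theta[N-1]\le z$ for $0<\theta\le z$. Then
\[
\liminf\frac{\P_{-\delta}\{N\le z^2\}}{\sqrt z\,\varphi(\sqrt z)}\ge J(\lambda).
\]
\end{lemma}

\begin{proof}
We have $\int_{\mathbb R}e^{\theta S_n-n\theta^2/2}d\theta=1/\{\sqrt n\,\varphi(S_n/\sqrt n)\}$. By a change of measure, the ratio in the statement equals $\int_{\mathbb R}Q(\theta)d\theta$, where
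\[
Q(\theta)=\E_\theta\Big[\sqrt{N/z}\,\exp\Big\{\frac z2-\frac{S_N^2}{2N}-\delta S_N-\frac{\delta^2N}2\Big\};\ N\le z^2\Big].
\]
By Fatou's lemma it suffices to prove $\liminf Q(\theta)\ge h(\theta)e^{-\lambda/\theta}/\theta$ for each fixed $\theta>0$. We may pass to a subsequence on which $Q(\theta)$ is bounded. We work under $\P_\theta$.

Put $Z_n=(S_n-n\theta)/\sqrt n$, so that $S_n^2/(2n)=\ell_n+Z_n^2/2$. Let $m_\pm=\lfloor z/\theta^2\pm z^{2/3}\rfloor$ and
\[
G=\Big\{\max_{n\le m_+}|Z_n|\le\log z,\ \max_{m_-\le n\le m_+}|Z_n-Z_{m_-}|\le z^{-1/7}\Big\}.
\]
The differences here have variance $O(z^{-1/3})$, so a union bound shows that $\P_\theta(G^c)$ is negligible. On $G\cap\{N<m_-\}$ the integrand of $Q(\theta)$ exceeds $\exp(\theta^2z^{2/3}/4)$ for large $z$. As $Q(\theta)$ is bounded, the complement of $G'=G\cap\{N\ge m_-\}$ also has negligible probability.

Let $N_1=(N\vee m_-)\wedge m_+$ and $X_n=\ell_n+(Z_{m_-}^2-z)/2$ for $n\ge m_-$. Then $\E_\theta N_1\le\E_\theta N+o(1)$. By Wald's identity and the hypothesis,
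\begin{equation}\label{mean}
\E_\theta X_{N_1}\le(1+\theta^2)/2+o(1).
\end{equation}
Uniformly on $G'\cap\{N\le m_+\}$ we have $N/z\to\theta^{-2}$, $\delta S_N\to\lambda/\theta$, $\delta^2N\to0$ and $Z_N^2-Z_{m_-}^2\to0$. Uniformly on $G'\cap\{N>m_+\}$ we have $e^{-X_{N_1}}\to0$. Therefore
\begin{equation}\label{Q}
\theta e^{\lambda/\theta}Q(\theta)\ge(1-o(1))\,\E_\theta[e^{-X_{N_1}};G']-o(1).
\end{equation}
In particular, the expectation on the right is bounded.

To remove the restriction to $G'$, let $N_2$ be the first $n\ge N_1$ with $X_n\ge-\log z$. This stopping time has finite mean. Since $e^{-X_{N_2}}\le\min(z,e^{-X_{N_1}})$,
\begin{equation}\label{N2}
\E_\theta e^{-X_{N_2}}\le\E_\theta[e^{-X_{N_1}};G']+o(1).
\end{equation}
The mean overshoot is bounded by a constant $C_\theta$, so
\[
\E_\theta[X_{N_2}-X_{N_1}]\le\E_\theta\big[|X_{N_1}|+C_\theta;\ X_{N_1}<-\log z\big]=o(1).
\]
For the last step, use $\sup_{x>\log z}(x+C_\theta)e^{-x}\to0$ on $G'$. On its complement, use $\|X_{N_1}\|_2=O(z)$ and the Cauchy--Schwarz inequality. Hence \eqref{mean} also holds for $N_2$.

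Given the information at time $m_-$, including the auxiliary random element, the process $X_{m_-+n}-X_{m_-}$ is a copy of $\ell_n$. Moreover, $X_{m_-}\to-\infty$ in probability. Apply \eqref{sprt} conditionally, with $k=e^{-X_{m_-}}/h(\theta)$. The function $x+e^{-x}/h(\theta)$ is bounded below, so Fatou's lemma and \eqref{u} give
\[
\liminf\E_\theta\Big[X_{N_2}+\frac{e^{-X_{N_2}}}{h(\theta)}\Big]\ge\log\frac{\nu(\theta)}{h(\theta)}+\rho(\theta)+1=\frac{1+\theta^2}2+1 .
\]
Subtracting \eqref{mean} for $N_2$ yields $\liminf\E_\theta e^{-X_{N_2}}\ge h(\theta)$. Together with \eqref{N2} and \eqref{Q}, this proves the lemma.
\end{proof}

\section{Conclusion}
We have determined, up to a vanishing term, the best factor in the uniform regret inequality of \citet{RZ}, with and without knowledge of the horizon. The answer does not depend on the number of arms, or on whether $\sigma^2$ is the exact variance or only an upper bound. The gain over a constant level of exploration grows very slowly, and tuning the index for moderate horizons would require explicit remainders. The corresponding problem for other exponential families is not addressed here.

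\end{document}
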